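\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{indentfirst}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{An Improved Griesmer-Type Bound for List-Decodable Linear Codes, Sharp for Small Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
Let $n_q(k,\tau,L)$ be the least length of a $q$-ary linear code of dimension $k$ with at most $L$ codewords in each Hamming ball of radius $\tau$.
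For $L\le q-1$, Liu and Qin bounded it below by the Griesmer sum at $\lceil((L+1)\tau+1)/L\rceil$.
For $k\ge2$ and $2\le L\le q-1$, we prove a Griesmer-type bound in which the denominator $L$ is lowered to $L-\gamma$, with an explicit $\gamma=\gamma(q,L)>0$.
It is never weaker than their bound, and the gain grows linearly with $\tau$.
Suppose in addition that $q+1\ge\frac12L^2\min\{L+1,80\}$, which for $L=2$ means $q\ge5$.
Then $\gamma=\binom L2/q$, and in every dimension $k\ge2$ our bound is attained for infinitely many $\tau$.
For fixed $q$ and $L$ in this range, the bound is within $O(q^{k/2})$ of $n_q(k,\tau,L)$ for every $\tau$.
When $k$ is large, this order is exact for a positive proportion of the radii.

\medskip
\noindent{\large\bf Keywords:~}\medskip list decoding, Griesmer bound, generalized Hamming weights, simplex codes

\noindent{\bf2020 Mathematics Subject Classification}: 94B05, 94B65.

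\section{Introduction}
How long must a code of given dimension be in order to withstand $\tau$ errors?
The answer depends on what is asked of the decoder.
In list decoding, which goes back to Elias \cite{Elias}, the decoder may output up to $L$ candidates.
This is possible exactly when no $L+1$ codewords lie in a common Hamming ball of radius $\tau$.
Such a code is called $(\tau,L)$-list-decodable.
We write $n_q(k,\tau,L)$ for the least length of a $(\tau,L)$-list-decodable linear code of dimension $k$ over $\F_q$.

Two kinds of general bounds are relevant here.
The Singleton-type bounds of Shangguan and Tamo \cite{ST}, Roth \cite{Roth}, and Goldberg, Shangguan, and Tamo \cite{GST} are suited to large alphabets.
Plotkin-type bounds are suited to long codes over a fixed alphabet.
They were developed by Blinovsky \cite{Blinovsky}, by Alon, Bukh, and Polyanskiy \cite{ABP}, and by Resch, Yuan, and Zhang \cite{RYZ1,RYZ2}.
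For $q\ge3$, it is shown in \cite{RYZ2} that $\tau/n\le p_*+O_{q,L}(1/|C|)$, where $p_*$ is the zero-rate threshold.
The error term has an unspecified constant, so this estimate does not determine the growth of $n_q(k,\tau,L)$ in a given dimension.

For unique decoding much more is known.
The Griesmer bound \cite{Griesmer} gives $n\ge\sum_{i<k}\lceil d/q^i\rceil$ for a linear $[n,k,d]$ code.
For fixed $q$ and $k$, it is attained for all large $d$ \cite{SS,BM}.
Kurz, Landjev, and Rousseva \cite{KLR} give the corresponding statement for generalized Hamming weights.
Liu and Qin \cite[Theorem~2.3]{LQ} recently obtained a Griesmer-type bound for list decoding.
For $1\le L\le q-1$, it reads
\begin{equation}\label{eq:LQ}
n_q(k,\tau,L)\ge\sum_{i=0}^{k-1}\ceil{\frac{\delta_L(\tau)}{q^i}},
\qquad
\delta_L(\tau)=\ceil{\frac{(L+1)\tau+1}{L}}.
\end{equation}
They also showed that equality holds when $q=3^a$, $k=L=2$, and $\tau=2q/3$.

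This leaves two questions.
Does \eqref{eq:LQ} have the correct growth rate in $\tau$?
If not, is there a bound that does, and is it attained for all large $\tau$, as in unique decoding?

The proof of \eqref{eq:LQ} tests a code against $L+1$ multiples of one codeword.
We test it against configurations in a two-dimensional subcode.
The best configurations are those whose $\binom{L+1}2$ differences are pairwise nonproportional.
For $L=2$, the relevant count appears in \cite[Section~3]{LQ}, where it is used to verify a construction.
Averaging over lists is the method behind the Plotkin-type bounds cited above.
As in \cite{ABP,RYZ2}, the difficulty is that averaging controls only the sum of the distances to a center.
We have to make each distance at most $\tau$, and to do so without any loss.

Our results concern $k\ge2$ and $2\le L\le q-1$.
The sharp ones also need the condition
\begin{equation}\label{eq:H}
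q+1\ge\tfrac12L^2\min\{L+1,\,80\}.
\end{equation}
It holds whenever $q\ge40L^2$, and also for $L=2$, $q\ge5$ and for $L=3$, $q\ge17$.
Put
\[
\gamma=
\begin{cases}
\binom L2/q,&\text{if \eqref{eq:H} holds},\\[2pt]
\frac1{100}\min\{1,L^2/q\},&\text{otherwise},
\end{cases}
\qquad
\Delta=\frac{(L+1)\tau+1}{L-\gamma}.
\]
For real $x>0$, put
\[
G_k(x)=\ceil{x+\frac xq}+\sum_{i=2}^{k-1}\ceil{\frac x{q^i}}.
\]
This function is nondecreasing, and at integers it is the Griesmer sum.
The contributions of the paper are as follows.

\begin{enumerate}
\item For all $k\ge2$ and $2\le L\le q-1$, we prove
\[
n_q(k,\tau,L)\ge G_k\bigl(\max\{\delta_L(\tau),\Delta\}\bigr).
\]
This contains \eqref{eq:LQ} and exceeds it by an amount linear in $\tau$.
In particular, for such $q$, $k$, and $L$, equality holds in \eqref{eq:LQ} for only finitely many $\tau$.

\item Under \eqref{eq:H}, the new bound is attained for infinitely many $\tau$ in every dimension $k\ge2$, and
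\[
\lim_{\tau\to\infty}\frac{n_q(k,\tau,L)}{\tau}
=\frac{L+1}{L-\binom L2/q}\cdot\frac{q^k-1}{q^{k-1}(q-1)}.
\]
Condition \eqref{eq:H} is optimal up to a constant factor.
Indeed, for $k=2$ the bound with $\gamma=\binom L2/q$ fails for some radii as soon as $q+1<\binom{L+1}2$.

\item For fixed $q$ and $L$ satisfying \eqref{eq:H}, the gap between $n_q(k,\tau,L)$ and the new bound is $O(q^{k/2})$, uniformly in $\tau$.
For large $k$, it is $\Theta(q^{k/2})$ on a set of radii of positive density.
Thus the eventual attainment known for unique decoding does not carry over to this bound.
\end{enumerate}

The three results are proved in Sections~2, 3, and 4, in this order.
Section~5 lists what remains open.

\section{An improved Griesmer-type bound}
From now on, $q$ is a prime power, $2\le L\le q-1$, $k\ge2$, and $\tau\ge0$ is an integer.
We write $x^+=\max\{x,0\}$ and
\[
T=(L+1)\tau+1,\qquad N=\binom{L+1}2,\qquad V=\frac{q^k-1}{q-1}.
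\]

\begin{definition}
A \emph{direction} of a linear code $C$ is a one-dimensional subcode $P$.
Its weight $\wt(P)$ is the weight of its nonzero words.
The \emph{second generalized Hamming weight} $d_2(C)$ is the least support size of a two-dimensional subcode \cite{Wei}.
\end{definition}

We first bound $d_2$.
Let $D$ be a two-dimensional $(\tau,L)$-list-decodable code, and let $s=|\supp(D)|$.
At each coordinate of $\supp(D)$, exactly one of the $q+1$ directions vanishes.
Let $m(P)=s-\wt(P)$ be the number of these coordinates at which $P$ vanishes.
Then
\begin{equation}\label{eq:sums}
\sum_Pm(P)=s,\qquad \sum_P\wt(P)=qs.
\end{equation}
Put
\[
\mu=\frac s{q+1},\qquad m_0=\max_Pm(P),\qquad t=s-\tau,\qquad \beta=Ls-T.
\]
By \cite[Corollary~2.1]{LQ}, a $(\tau,L)$-list-decodable linear code with $L\le q-1$ has minimum distance at least $\delta_L(\tau)$.
Hence $L(s-m_0)\ge T$, and we have
\begin{equation}\label{eq:basic}
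\beta\ge Lm_0\ge L\mu,\qquad (L+1)t=s+\beta+1.
\end{equation}
Our aim is to improve $\beta\ge L\mu$ to $\beta\ge(L+q\gamma)\mu$.
The next lemma extends the support-splitting argument of \cite{LQ}.

\begin{lemma}\label{lem:center}
Let $U\subseteq D$ with $|U|=L+1$, and let $J\subseteq\supp(D)$.
To each $j\in J$ attach a nonempty set $U_j\subseteq U$ of words that agree at coordinate $j$.
Define the load of $u\in U$ by $\ell(u)=|\{j\in J:u\in U_j\}|$.
Then
\[
\sum_{j\in J}(|U_j|-1)-\sum_{u\in U}(\ell(u)-t)^+\le\beta.
\]
\end{lemma}

\begin{proof}
Otherwise the left side is at least $\beta+1=(L+1)t-s$.
Then
\[
\sum_{u\in U}(t-\ell(u))^+
=(L+1)t-\sum_{j\in J}|U_j|+\sum_{u\in U}(\ell(u)-t)^+\le s-|J|.
\]
So we can give each $u$ its own set of $(t-\ell(u))^+$ coordinates in $\supp(D)\setminus J$.
Let $y$ agree with $u$ on this set, agree with the words of $U_j$ at each $j\in J$, and vanish elsewhere.
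Every $u\in U$ agrees with $y$ on at least $t$ coordinates of $\supp(D)$ and on all coordinates outside it.
Thus $U$ lies in the ball of radius $s-t=\tau$ about $y$, a contradiction.
\end{proof}

The first application needs no assumption beyond $2\le L\le q-1$.
It keeps most of the words on one line and chooses the others greedily.

\begin{proposition}\label{prop:general}
With $\Lambda=\min\{q,L^2\}$, we have $\beta\ge(L+\Lambda/100)\mu$.
\end{proposition}

\begin{proof}
Suppose that $\beta<(L+\Lambda/100)\mu$.
Let $P_0$ be a direction with $m(P_0)=m_0$, and put $w=s-m_0$ and $\theta=t-m_0$.
By \eqref{eq:basic}, $m_0<(1+\Lambda/(100L))\mu$.
Since $2\le L\le q-1$, this gives
\[
m_0<0.51L\mu,\qquad w>0.99q\mu,\qquad (L+1)m_0<1.015q\mu.
\]
Also $(L+1)\theta>w$ by \eqref{eq:basic}.
Therefore
\[
\theta>0.66q\mu/L,\qquad \theta>0.975m_0,\qquad t<2.03\theta.
\]
Since $\beta\ge Lm_0\ge L$, we have $L(\beta+1)\le(L+1)\beta$.
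Hence
\[
Lt<s+\beta<2.01q\mu<2.04w.
\]

Put
\[
b=\ceil{\frac L{20}},\qquad a=L+1-b>0.95L,\qquad f=m_0+\ceil{\frac{\Lambda\mu}{100b}}.
\]
From $\Lambda\mu/(100b)\le0.2q\mu/L<\theta$ we get $f\le t$.
From $\Lambda\mu/(100b)\le0.2L\mu$ we get $f\le\lceil0.71L\mu\rceil$.

Choose $A\subseteq P_0$ with $|A|=a$.
Attach $A$ to each of the $m_0$ support coordinates at which $P_0$ vanishes.
We now add $b$ words $z$, taken from $b$ different nontrivial cosets of $P_0$ in $D$.
There are $q-1\ge b$ such cosets.
For each $z$, we shall attach pairs $\{z,x\}$ with $x\in A$ to exactly $f$ unused coordinates, keeping all loads at most $t$.

Consider one step, and let $F$ be the number of coordinates that already carry a pair.
Then $F\le(b-1)t<Lt/20$, so $F<0.11w$ and $F<0.11a\theta$.
For $x\in A$, put $\alpha(x)=t-\ell(x)\in[0,\theta]$.
For $P\ne P_0$, let $m'(P)\in[0,m_0]$ be the number of unused support coordinates at which $P$ vanishes.
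Thus
\[
\sum_{x\in A}\alpha(x)=a\theta-F,\qquad \sum_{P\ne P_0}m'(P)=w-F.
\]
For $z\notin P_0$, the directions $\langle z-x\rangle$ with $x\in A$ are distinct.
So $z$ can use any number of coordinates up to
\[
\sum_{x\in A}\min\{\alpha(x),m'(\langle z-x\rangle)\}
\ge\sum_{x\in A}\frac{\alpha(x)\,m'(\langle z-x\rangle)}{\max\{\theta,m_0\}}.
\]
As $z$ runs over a nontrivial coset, $\langle z-x\rangle$ runs once over the directions other than $P_0$.
The mean of the right side over the coset is therefore
\[
\frac{(a\theta-F)(w-F)}{q\max\{\theta,m_0\}}
>0.89^2\cdot0.975\cdot0.95\cdot0.99\,L\mu>0.71L\mu.
\]
Hence some $z$ in the coset can use $f$ coordinates, and the step is possible.

After $b$ steps we have $L+1$ distinct words, all of load at most $t$.
Lemma~\ref{lem:center} gives
\[
\beta\ge(a-1)m_0+bf\ge Lm_0+\Lambda\mu/100\ge(L+\Lambda/100)\mu,
\]
contrary to our supposition.
\end{proof}

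The sharp estimate uses a different configuration.

\begin{definition}
A subset $S$ of a two-dimensional vector space has \emph{distinct directions} if the subspaces $\langle u-v\rangle$ are distinct for distinct two-element subsets $\{u,v\}$ of $S$.
\end{definition}

Such sets arise in a standard way by placing a Sidon set on a conic.

\begin{lemma}\label{lem:sidon}
The plane $\F_q^2$ contains a set of $h$ points with distinct directions in each of the following cases:
\begin{enumerate}
\item[(a)] $h=L+1$ and $q+1\ge LN$;
\item[(b)] $h\ge2$ and $q\ge8h^2$.
\end{enumerate}
In particular, under \eqref{eq:H} there is such a set of size $L+1$.
\end{lemma}

\begin{proof}
(a) The line through $(x,x^2)$ and $(y,y^2)$ has slope $x+y$.
So it suffices to find $L+1$ field elements with distinct pair sums.
Once $j\le L$ of them are chosen, at most
\[
j+j\binom j2\le LN-L(L-1)<q
\]
values are excluded for the next one.

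(b) Let $r$ be a power of $2$ with $h\le r<2h$.
By a theorem of Bose \cite{Bose}, there are $r$ integers in $[0,r^2-2]$ whose pair sums are distinct.
These sums are less than $q-1$.
Let $\xi$ generate $\F_q^*$, and take the points $(\xi^i,\xi^{-i})$ for $h$ of these integers $i$.
The slopes $-\xi^{-i-j}$ are distinct.

Finally, \eqref{eq:H} says that $q+1\ge LN$ or $q+1\ge40L^2$.
In the latter case $q\ge8(L+1)^2$.
\end{proof}

Let $U\subseteq D$ be a set of $L+1$ words with distinct directions.
Put
\[
\ell_U(u)=\sum_{v\in U\setminus\{u\}}m(\langle u-v\rangle),\quad
X(U)=\frac12\sum_{u\in U}\ell_U(u),\quad
Y(U)=\sum_{u\in U}(\ell_U(u)-t)^+.
\]
At each support coordinate, at most one pair of words of $U$ agrees.
Attaching these pairs, we obtain from Lemma~\ref{lem:center} that
\begin{equation}\label{eq:XY}
X(U)-Y(U)\le\beta.
\end{equation}
For a random linear image of a fixed set, $X$ has mean $N\mu$.
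The task is to compensate for $Y$.
When $q$ has order $L^2$, we do this by sampling along a heavy matching.
The idea is in the spirit of the discrepancy arguments for graphs in \cite{EGPS}.
The following lemma supplies the matching.

\begin{lemma}\label{lem:matching}
Let $\mu>0$, and let $(b_{ij})$ be a $p\times p$ matrix with entries in $[-\mu,M-\mu]$.
Denote its row means by $r_i$, its column means by $c_j$, and its overall mean by $\bar b$.
Let $\Gamma=\max_\pi\frac1p\sum_ib_{i\pi(i)}$, where $\pi$ ranges over permutations.
Writing $\av$ for the mean over all $(i,j)$, we have
\[
\av(b_{ij}^2)\le4\mu(\Gamma-\bar b)+\Bigl(1+\frac M{2\mu}\Bigr)\av(r_i^2+c_j^2).
\]
\end{lemma}

\begin{proof}
Let $\pi$ attain the maximum.
By duality for the assignment problem \cite[Chapter~17]{Schrijver}, there are reals $x_i,y_j$ such that $e_{ij}=x_i+y_j-b_{ij}$ is nonnegative and vanishes when $j=\pi(i)$.
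Then $\av(e_{ij})=\Gamma-\bar b$.
With $i'=\pi^{-1}(j)$ and $j'=\pi(i)$, we have
\[
e_{ij}\le e_{ij}+e_{i'j'}=b_{ij'}+b_{i'j}-b_{ij}-b_{i'j'}\le2M.
\]
The matrix $\tilde b_{ij}=b_{ij}-r_i-c_j+\bar b$ has zero row and column sums.
Since $r\le\mu+r^2/(4\mu)$ for every real $r$, it satisfies
$-\tilde b_{ij}\le4\mu+(r_i^2+c_j^2)/(4\mu)$.
Consequently
\begin{align*}
\av(b_{ij}^2)-\av(r_i^2+c_j^2)+\bar b^2
&=\av(\tilde b_{ij}b_{ij})=-\av(\tilde b_{ij}e_{ij})\\
&\le4\mu(\Gamma-\bar b)+\frac M{2\mu}\av(r_i^2+c_j^2).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:sharp}
If \eqref{eq:H} holds, then $\beta\ge N\mu$.
\end{proposition}

\begin{proof}
Suppose that $\beta<N\mu$.
Let $g$ be a uniformly random element of $\mathrm{GL}(D)$.
This group is $2$-transitive on directions.

First assume that $q+1\ge LN$.
Then $L\beta<s$, so $t\ge\beta+1$ by \eqref{eq:basic}.
Let $S\subseteq D$ be given by Lemma~\ref{lem:sidon}(a).
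Since $\E X(gS)=N\mu>\beta$, some $U=gS$ has $X(U)\ge\beta+1$.
Attach agreeing pairs to exactly $\beta+1$ coordinates.
All loads are then at most $t$, which contradicts Lemma~\ref{lem:center}.

Now assume that $q+1<LN$.
Then $L\ge80$ and $q+1\ge40L^2$.
By \eqref{eq:basic},
\begin{equation}\label{eq:room}
m_0<\frac{L+1}2\mu,\qquad t>\frac{q+1}{L+1}\mu\ge18(L+1)\mu.
\end{equation}
Put $p=L+5$ and $h=\lfloor(L+1)/2\rfloor$.
We have $q\ge8(2p+1)^2$.
So Lemma~\ref{lem:sidon}(b) gives a set $S=S_1\sqcup S_2\sqcup Z\subseteq D$ with distinct directions, where $|S_1|=|S_2|=p$ and $|Z|=L+1-2h\le1$.
For distinct $u,v\in S$, put
\[
a_{uv}=m(\langle gu-gv\rangle),\qquad b_{uv}=a_{uv}-\mu.
\]
Each $b_{uv}$ has mean $0$ and variance $\sigma^2=\frac1{q+1}\sum_P(m(P)-\mu)^2$.
Those belonging to different unordered pairs have covariance $-\sigma^2/q$.
Hence, for every fixed $J\subseteq S\setminus\{u\}$,
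\begin{equation}\label{eq:var}
\E\Bigl(\sum_{v\in J}b_{uv}\Bigr)^2\le|J|\sigma^2.
\end{equation}

Apply Lemma~\ref{lem:matching} to $(b_{uv})_{u\in S_1,v\in S_2}$ with $M=m_0$, and take expectations.
Here $\E\bar b=0$, and $1+M/(2\mu)<p/4$ by \eqref{eq:room}.
By \eqref{eq:var}, each row or column mean has second moment at most $\sigma^2/p$.
Thus $\sigma^2\le4\mu\,\E\Gamma+\sigma^2/2$, that is,
\[
\E\Gamma\ge\frac{\sigma^2}{8\mu}.
\]

For each $g$, fix a bijection $\pi:S_1\to S_2$ attaining $\Gamma$.
Let $R_1$ be a uniformly random $h$-subset of $S_1$, independent of $g$.
Put
\[
R_2=\pi(R_1),\qquad R=R_1\cup R_2\cup Z,\qquad U=gR.
\]
Given $g$, the set $R_2$ is a uniformly random $h$-subset of $S_2$.
So $R_2$ is also independent of $g$.
It follows that the pairs inside $R_1\cup Z$ and those inside $R_2\cup Z$ contribute zero to the mean of
$X(U)-N\mu=\sum_{\{u,v\}\subseteq R}b_{uv}$.
Given $g$, the pairs between $R_1$ and $R_2$ contribute on average
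\[
h\Gamma+\frac{h(h-1)}{p(p-1)}\,(p^2\bar b-p\Gamma).
\]
Since $h-1\le(p-1)/2$, we obtain
\begin{equation}\label{eq:gain}
\E X(U)=N\mu+h\Bigl(1-\frac{h-1}{p-1}\Bigr)\E\Gamma\ge N\mu+\frac{h\sigma^2}{16\mu}.
\end{equation}

It remains to estimate $Y(U)$.
Fix $u\in S$ and condition on the event $u\in R$, which is independent of $g$.
We claim that there are random sets $J_i\subseteq S_i\setminus\{u\}$, each of size at most $h$ and each independent of $g$, such that
\begin{equation}\label{eq:couple}
\ell_U(gu)\le2m_0+\sum_{v\in J_1}a_{uv}+\sum_{v\in J_2}a_{uv}.
\end{equation}
If $u\in Z$, take $J_i=R_i$.
If $u\in S_1$, take $J_1=R_1\setminus\{u\}$.
In this case, given $g$, the set $R_2$ is uniform among the $h$-subsets containing $\pi(u)$.
With probability $h/p$, let $J_2=R_2$.
Otherwise, form $J_2$ from $R_2$ by replacing $\pi(u)$ with a uniformly random element of $S_2\setminus R_2$.
Given $g$, the set $J_2$ is then uniform among all $h$-subsets of $S_2$.
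The sums in \eqref{eq:couple} miss at most the terms of $\pi(u)$ and of $Z$, and each of these is at most $m_0$.
The case $u\in S_2$ is symmetric, so the claim holds.

Put $\kappa=8(L+1)\mu$.
By \eqref{eq:room}, $t\ge2m_0+2h\mu+2\kappa$.
Using $(x-\kappa)^+\le x^2/(4\kappa)$, we get
\[
(\ell_U(gu)-t)^+\le\sum_{i=1}^2\Bigl(\sum_{v\in J_i}b_{uv}-\kappa\Bigr)^+
\le\frac1{4\kappa}\sum_{i=1}^2\Bigl(\sum_{v\in J_i}b_{uv}\Bigr)^2.
\]
By \eqref{eq:var}, the conditional mean is at most $h\sigma^2/(2\kappa)$.
Since $\sum_u\Pr(u\in R)=L+1$, it follows that
\[
\E Y(U)\le\frac{(L+1)h\sigma^2}{2\kappa}=\frac{h\sigma^2}{16\mu}.
\]
Together with \eqref{eq:gain}, this gives $\E(X(U)-Y(U))\ge N\mu>\beta$, contradicting \eqref{eq:XY}.
\end{proof}

To pass from dimension two to dimension $k$, we use a known bound.

\begin{theorem}[Generalized Griesmer bound~{\cite{HKLY}; see \cite[Theorem~1]{KLR}}]\label{thm:gg}
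Every $q$-ary linear $[n,k]$ code $C$ with $k\ge2$ satisfies
\[
n\ge d_2(C)+\sum_{i=1}^{k-2}\ceil{\frac{d_2(C)}{q^i(q+1)}}.
\]
\end{theorem}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $2\le L\le q-1$ and $k\ge2$, and let $C$ be a $(\tau,L)$-list-decodable $q$-ary linear $[n,k]$ code.
Then
\[
d_2(C)\ge\frac{q+1}q\,\Delta
\qquad\text{and}\qquad
n\ge G_k\bigl(\max\{\delta_L(\tau),\Delta\}\bigr).
\]
\end{theorem}

\begin{proof}
Every two-dimensional subcode $D$ is $(\tau,L)$-list-decodable.
Since $N=L+\binom L2$, Propositions~\ref{prop:general} and~\ref{prop:sharp} give $\beta\ge(L+q\gamma)\mu$ in both cases of the definition of $\gamma$.
Hence
\[
T=Ls-\beta\le q(L-\gamma)\mu,
\]
which says that $s\ge(q+1)\Delta/q$.
Theorem~\ref{thm:gg} now gives $n\ge G_k(\Delta)$.
The inequality $n\ge G_k(\delta_L(\tau))$ is \eqref{eq:LQ}.
\end{proof}

\begin{corollary}
Let $2\le L\le q-1$ and $k\ge2$.
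The bound of Theorem~\ref{thm:main} exceeds \eqref{eq:LQ} by more than $\gamma T/L^2-2$.
In particular, equality cannot hold in \eqref{eq:LQ} when $T\ge2L^2/\gamma$.
\end{corollary}

\begin{proof}
Write $\delta=\delta_L(\tau)$.
Then $\Delta-\delta>\Delta-T/L-1>\gamma T/L^2-1$.
If $\Delta<\delta$, the stated difference is negative and there is nothing to prove.
Otherwise, comparing the sums term by term gives $G_k(\Delta)-G_k(\delta)>\Delta-\delta-1$.
\end{proof}

\section{Constructions of optimal and nearly optimal codes}
Except in Remark~\ref{rem:range}, we assume \eqref{eq:H} in this section and the next.
It implies $q+1\ge L(L+1)=2N$.
Hence
\begin{equation}\label{eq:small}
q\ge5,\qquad \frac1q\le\gamma<\frac12,\qquad
L-\frac12\le\frac{q(L-\gamma)}{q+1}=L-\frac N{q+1}<L.
\end{equation}
We first show that codes with nearly constant weight are list-decodable.

\begin{lemma}\label{lem:weights}
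Let $C$ be a linear code whose nonzero weights lie in $[W-H,W+H]$.
For distinct $c_0,\dots,c_L\in C$ and any word $y$,
\[
\sum_{j=0}^L\wt(y-c_j)\ge(L-\gamma)W-(L^2+\gamma)H.
\]
If the right side is at least $T$, then $C$ is $(\tau,L)$-list-decodable.
\end{lemma}

\begin{proof}
If $c_0,\dots,c_L$ take $r$ distinct values at a coordinate, at least $r-1$ of them disagree with $y$ there.
So the left side is at least $\sum_{j=1}^Ln_j$, where $n_j$ counts the coordinates at which $c_j$ differs from all of $c_0,\dots,c_{j-1}$.

For $1\le i<j$, consider the coordinates at which $c_j$ agrees with $c_i$ but not with $c_0$.
There are none if $c_j-c_i$ and $c_j-c_0$ are proportional.
Otherwise these words span a two-dimensional subcode $D$.
By \eqref{eq:sums}, the number of such coordinates is then
\[
|\supp(D)|-\wt(c_j-c_i)\le\frac{q+1}q(W+H)-(W-H).
\]
Subtracting these coordinates from the support of $c_j-c_0$ gives
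\[
n_j\ge W-H-(j-1)\Bigl(\frac Wq+\Bigl(2+\frac1q\Bigr)H\Bigr).
\]
The inequality follows by summing over $j$.
If all the $c_j$ were within distance $\tau$ of $y$, the sum of the distances would be at most $T-1$.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:H}, and let $k\ge2$ and $\lambda\ge1$ be integers.
Put
\[
Q=\lambda q^{k-2}\Bigl(Lq-\binom L2\Bigr),\qquad
\tau=\left\lfloor\frac{Q-1}{L+1}\right\rfloor.
\]
Then
\[
n_q(k,\tau,L)=G_k(\Delta)=
\begin{cases}
\lambda V-1,&\text{if $L+1$ divides $Q$},\\
\lambda V,&\text{otherwise}.
\end{cases}
\]
In particular, the bound of Theorem~\ref{thm:main} is attained.
\end{theorem}

\begin{proof}
Put $j=Q-T$.
Then $0\le j\le L$, and $j=L$ exactly when $L+1$ divides $Q$.
Since $Q=(L-\gamma)\lambda q^{k-1}$, we have $\Delta=\lambda q^{k-1}-j/(L-\gamma)$.
By \eqref{eq:small},
\[
\ceil{\Delta+\frac\Delta q}=\lambda(q^{k-1}+q^{k-2})-\left\lfloor\frac jL\right\rfloor,
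\qquad
\ceil{\frac\Delta{q^i}}=\lambda q^{k-1-i}\quad(2\le i<k).
\]
Thus $G_k(\Delta)=\lambda V-\lfloor j/L\rfloor$.

Take $\lambda$ columns from each point of $\PP^{k-1}(\F_q)$.
They generate the $\lambda$-fold simplex code, of length $\lambda V$ and constant weight $\lambda q^{k-1}$.
By Lemma~\ref{lem:weights} with $H=0$, the distances from any word to any $L+1$ distinct codewords sum to at least $Q\ge T$.
Deleting a coordinate keeps the dimension equal to $k$.
It lowers the least such sum by at most $L$, since a center can be extended so as to agree with one of the codewords.
So one coordinate may be deleted when $j=L$.
In both cases we have a $(\tau,L)$-list-decodable code of length $G_k(\Delta)$.
\end{proof}

For example, $q=5$, $k=3$, $L=2$, and $\lambda=10$ give $n_5(3,149,2)=309$.
The bound \eqref{eq:LQ} gives $278$ for these parameters.

\begin{remark}\label{rem:range}
Suppose that $L\le q-1$ but $q+1<N$.
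Given $L+1$ points of $\F_q^2$, let $n_P$ be the largest number of them on a line with direction $P$.
Then $n_P-1$ is at most the number of pairs with direction $P$.
The inequality is strict if there are two such pairs, which must happen for some $P$.
Hence $\sum_P(n_P-1)\le N-1$.
In the $\lambda$-fold simplex code of dimension two, the distances from a word to $L+1$ distinct codewords therefore sum to at least $\lambda(Lq-\binom L2+1)$.
For $\lambda>L$, this code is $(\tau,L)$-list-decodable for some $\tau$ with $T>\lambda(Lq-\binom L2)$.
Its length $\lambda(q+1)$ violates the bound with $\gamma=\binom L2/q$.
So the order $L^2$ in \eqref{eq:H} cannot be lowered.
\end{remark}

For the other radii we round a simplex code with fractional multiplicity.
The tool is Spencer's discrepancy theorem, combined with the bound of Lov\'asz, Spencer, and Vesztergombi on linear discrepancy.

\begin{theorem}[\cite{Spencer,LSV}]\label{thm:spencer}
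There is an absolute constant $c_0$ with the following property.
For every $V\times V$ matrix $A$ with entries in $\{0,1\}$ and every $x\in\mathbb R_{\ge0}^V$, there is $z\in\mathbb Z_{\ge0}^V$ with $\|A(x-z)\|_\infty\le c_0\sqrt V$.
\end{theorem}

Let $\nu=\Delta V/q^{k-1}$, which is the value of $G_k(\Delta)$ without the ceilings.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:H}.
For all $k\ge2$ and $\tau\ge0$,
\[
\nu\le n_q(k,\tau,L)\le\nu+3c_0L\sqrt V.
\]
In particular, $n_q(k,\tau,L)/\tau\to(L+1)V/((L-\gamma)q^{k-1})$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}.
Put $H=c_0\sqrt V$ and $W=\Delta+(L^2+1)H/(L-\gamma)$, so that $W>H$.
Index the rows and columns of $A$ by the points of $\PP^{k-1}(\F_q)$.
Let the entry at $(\langle u\rangle,\langle x\rangle)$ be $1$ exactly when $u\cdot x\ne0$.
All row and column sums equal $q^{k-1}$.

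Apply Theorem~\ref{thm:spencer} to the vector with all entries $W/q^{k-1}$.
Use the entries of $z$ as the column multiplicities of a generator matrix.
Every nonzero message then has weight in $[W-H,W+H]$.
So the code has dimension $k$, and it is $(\tau,L)$-list-decodable by Lemma~\ref{lem:weights}.
Summing the weights of its directions gives $nq^{k-1}\le V(W+H)$.
By \eqref{eq:small}, $V/q^{k-1}<5/4$ and $(L^2+1)/(L-\gamma)\le L+4/3$.
Therefore
\[
n\le\nu+\frac54\Bigl(L+\frac73\Bigr)H\le\nu+3LH.\qedhere
\]
\end{proof}

\section{A square-root correction to the bound}
We now show that the term $\sqrt V$ in Theorem~\ref{thm:upper} is needed.
In unique decoding, a heavy codeword does no harm.
For $L\ge2$, a code near the bound can have neither light nor heavy codewords.

\begin{proposition}\label{prop:stable}
Assume \eqref{eq:H} and $k\ge3$.
Let $C$ be a $(\tau,L)$-list-decodable linear $[n,k]$ code with no identically zero coordinate.
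Put $\bar w=nq^{k-1}/V$ and $\eta=(L-\gamma)\bar w-T$.
Then every direction $P$ of $C$ satisfies
\[
|\wt(P)-\bar w|\le4(q+1)\eta.
\]
\end{proposition}

\begin{proof}
The mean weight of the $V$ directions is $\bar w$.
Let $d=\bar w-M_-$ and $\bar w+M_+$ be the least and greatest weights.
Suppose that $\wt(P)=\bar w+x$.
The two-dimensional subcodes through $P$ partition the other directions into classes of size $q$.
By \eqref{eq:sums}, their mean support size is
\begin{equation}\label{eq:mean}
\frac{\bar w+x}q+\bar w-\frac x{V-1}.
\end{equation}
Take $x=-M_-$ and use $V-1\ge q^2+q$.
This gives $d_2(C)\le\frac{q+1}q\bar w-\frac{M_-}{q+1}$.
By Theorem~\ref{thm:main} and \eqref{eq:small},
\begin{equation}\label{eq:light}
\eta\ge\frac{L-1/2}{q+1}\,M_-\ge0.
\end{equation}
It remains to bound $M_+$.

First assume that $(L-1)n\le Ld-\tau$.
Let $P$ have weight $\bar w+M_+$, and let $D$ be any two-dimensional subcode through $P$.
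In the notation of Section~2,
\[
Lm_0\le L(s-d)\le s-\tau=t.
\]
So $Y(U)=0$ for every set $U\subseteq D$ of $L+1$ words with distinct directions.
Such a set exists by Lemma~\ref{lem:sidon}.
Since $N<q+1$, we may move it so that $P$ is not among its directions.
Apply a uniformly random element of $\mathrm{GL}(D)$ fixing $P$.
Each of the $N$ directions becomes uniform among the $q$ directions other than $P$.
So the mean of $X(U)$ is $N(s-m(P))/q=N\wt(P)/q$.
By \eqref{eq:XY},
\[
T\le Ls-\frac Nq(\bar w+M_+).
\]
Now average over $D$.
By \eqref{eq:mean}, the mean of $s$ is at most $\bar w+(\bar w+M_+)/q$.
Since $N-L=q\gamma$, we get $T\le L\bar w-\gamma(\bar w+M_+)$.
Thus $\eta\ge\gamma M_+\ge M_+/q$.

Now assume that $(L-1)n>Ld-\tau$.
By \eqref{eq:light}, $\tau<L\bar w/(L+1)$.
Also $\bar w\ge n(q-1)/q$, and so $M_+\le n/q$.
Using $q-L^2\ge L-1$, we find
\[
LM_->\frac{L^2}{L+1}\bar w-(L-1)n\ge\frac{q-L^2}{L+1}\cdot\frac nq\ge\frac{L-1}{L+1}M_+.
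\]
For $L\ge2$ we have $(L-\frac12)(L-1)\ge\frac14L(L+1)$.
Hence \eqref{eq:light} gives $\eta\ge M_+/(4(q+1))$.
\end{proof}

Integrality of the column multiplicities forces the weights to spread out.

\begin{theorem}\label{thm:sqrt}
Assume \eqref{eq:H} and $k\ge3$.
Let $\rho$ be the distance from $\nu$ to the nearest integer multiple of $V$.
Then
\[
n_q(k,\tau,L)\ge\nu+\min\left\{\frac\rho2,\ \frac{\sqrt\rho}{11Lq^{3/2}}\right\}.
\]
\end{theorem}

\begin{proof}
Let $C$ be a shortest code, of length $n$.
It has no identically zero coordinate.
We may assume that $0\le n-\nu\le\rho/2$.
Then the remainder $r$ of $n$ modulo $V$ satisfies $\min\{r,V-r\}\ge\rho/2$.

Let $K(x)$ be the multiplicity of the point $x\in\PP^{k-1}(\F_q)$ in a generator matrix.
Exactly $q^{k-1}$ directions are nonzero at a given point, and $q^{k-1}-q^{k-2}$ are nonzero at two given points.
This yields the usual second-moment identity
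\[
\sum_P(\wt(P)-\bar w)^2=q^{k-2}\sum_x\Bigl(K(x)-\frac nV\Bigr)^2.
\]
The $K(x)$ are integers with sum $n$.
So the last sum is at least $r(V-r)/V\ge\rho/4$.
Since $q^{k-2}/V\ge4/(5q)$, some direction satisfies $|\wt(P)-\bar w|\ge\sqrt{\rho/(5q)}$.
On the other hand,
\[
\eta=(L-\gamma)\frac{q^{k-1}}V(n-\nu)\le L(n-\nu).
\]
Proposition~\ref{prop:stable} gives $\sqrt{\rho/(5q)}\le4(q+1)L(n-\nu)$.
The result follows because $4\sqrt5\,(q+1)\le11q$ for $q\ge5$.
\end{proof}

\begin{corollary}
Fix $q$ and $L\ge2$ satisfying \eqref{eq:H}, and fix $0<\varepsilon<1/2$.
As $k\to\infty$, the gap
\[
n_q(k,\tau,L)-G_k\bigl(\max\{\delta_L(\tau),\Delta\}\bigr)
\]
is $O(q^{k/2})$ uniformly in $\tau$.
It is $\Theta(q^{k/2})$ on a set of radii of density $1-2\varepsilon+o(1)$.
The implied constants depend only on $q$, $L$, and $\varepsilon$.
\end{corollary}

\begin{proof}
Since $\delta_L(\tau)<\Delta+1$, the subtracted term lies in $[\nu,\nu+k+1]$.
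Theorem~\ref{thm:upper} gives the upper estimate.
Theorem~\ref{thm:sqrt} gives the lower estimate whenever $\rho\ge\varepsilon V$.
As $\tau$ varies, $\nu$ runs over an arithmetic progression with rational difference between $1$ and $5/2$.
So the radii with $\rho\ge\varepsilon V$ form a periodic set of density $1-2\varepsilon+O(1/V)$.
\end{proof}

\section{Conclusion}
Two-dimensional subcodes give a stronger obstruction to list decoding than single codewords do.
For $k\ge2$ and $2\le L\le q-1$, this improves the bound of Liu and Qin by a term linear in the radius.
Under \eqref{eq:H}, the resulting bound has the exact growth rate and is attained infinitely often in each dimension.
For fixed $q$ and $L$ in that range, its largest error has order $q^{k/2}$.

Several questions remain.
When \eqref{eq:H} fails, we do not determine the best value of $\gamma$, and the constant $1/100$ has not been optimized.
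List sizes $L\ge q$ are not treated here.
Finally, Theorems~\ref{thm:upper} and~\ref{thm:sqrt} do not match when $\rho$ is much smaller than $V$.

\end{document}
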